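# The price of Rao-Blackwellisation in particle filters for well-conditioned conditionally linear Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a conditionally linear Gaussian model with a $d$-dimensional linear state, the Rao-Blackwellised particle filter (RBPF) runs one Kalman filter per particle. This costs the equivalent of at least order $d$ matrix-vector products, where a standard particle needs only a few. We show that the factor $d$ can be removed as long as the RBPF predicts the data reasonably well. For bounded, uniformly detectable and stabilisable models, we reproduce the particles and genealogy of the bootstrap RBPF within total variation distance $\delta$, for every particle number and data sequence, without forming a covariance matrix. The expected number of matrix-vector products per particle and step is at most $\min\{d,1+\rho\}$ times a factor polylogarithmic in the problem size, the data magnitude and $1/\delta$. Here $\rho$ is the expected Kullback-Leibler error of the RBPF's own one-step prediction. A lower bound for all matrix-vector algorithms shows that this dependence on $\rho$ is optimal in the worst case, up to logarithmic factors. For particle Gibbs at stationarity, with data from the model, the term $\rho$ disappears.

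**Keywords:** Particle filtering, Rao-Blackwellisation, computational complexity, matrix-free methods, stochastic trace estimation.

## 1. INTRODUCTION AND RELATED WORK

Many state-space models become linear and Gaussian once part of the state is known. The Rao-Blackwellised particle filter (RBPF) samples only that part and integrates out the rest with Kalman filters (Schön et al., 2005). Its statistical advantage over the standard particle filter (SPF) is well understood. Chopin (2004) orders the asymptotic variances, Lindsten et al. (2011) compute their difference, and Bon and Lee (2025) place such orderings in a general framework.

Lindsten et al. (2011) derive their formula in order to answer a design question: is the variance reduction worth its cost? When the system matrices depend on the sampled state, each particle needs its own Riccati recursion (Karlsson et al., 2005). For dense $d\times d$ matrices, a conventional update takes order $d^3$ arithmetic operations, against $d^2$ for an SPF particle. Their criterion weighs the variance reduction against this cost ratio, which is treated as given.

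In this paper we study the cost ratio itself. For well-conditioned models we show that it is at most polylogarithmic, provided that the RBPF's prediction error is polylogarithmic when measured in nats. The obstacle is the determinant in each particle weight, which is expensive to estimate. Resampling, however, only compares particles. The noise in a randomised comparison of two log-determinants is controlled by the statistical distance between the two Gaussian laws, and laws that are far apart rarely explain the same observation. Comparisons that are hard to make accurately are therefore rarely needed.

Earlier ways to avoid the Kalman filters change the particle system. Johansen et al. (2012) use inner particle filters, and Šmídl and Hofman (2011) use ensemble filters. Pförtner et al. (2024) give a matrix-free Kalman filter with approximate covariances. For static Gaussian models, Lyne et al. (2015) and Ellam et al. (2017) avoid exact determinants by changing the Markov chain.

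Two works are closest to ours. Schmon et al. (2019), building on Dughmi et al. (2017), resample from intractable weights by a Bernoulli race. This needs unbiased weight estimates with known upper bounds, and its cost depends on how tight those bounds are. We use their race, and show how to obtain tight bounds cheaply in high dimension. Stein et al. (2013) prove that a dimension-free number of random probes gives nearly efficient score equations for well-conditioned Gaussian processes. Their comparison of probe noise with Fisher information is a local precursor of our Lemma 2. To our knowledge, no earlier result reproduces the RBPF at polylogarithmic overhead or identifies what governs the cost of doing so.

Section 2 introduces the model, and Section 3 defines the computational problem. The upper and lower bounds are stated in Section 4. Section 5 gives the algorithm and an application to particle Gibbs. Section 6 returns to the design question, and Section 7 concludes.

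## 2. BACKGROUND

### 2.1 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Relative entropy is denoted by $\mathrm{KL}$, and total variation distance takes values in $[0,1]$. The symbol $\lesssim$ hides a universal constant. The symbols $\lesssim_\gamma$ and $O_\gamma$ hide a fixed polynomial in the parameter $\gamma$ of Assumption 1 below.

### 2.2 Conditionally linear Gaussian models

The state consists of $\Xi_t$, in a standard Borel space, and $Z_t\in\mathbb R^d$. With $Z_0=0$ and $\Xi_1\sim Q_0$, let, for $t\le T$,

$$
\begin{aligned}
Z_t&=b_t+A_tZ_{t-1}+B_tV_t,\\
Y_t&=h_t+C_tZ_t+V_t',\\
W_t&=F_tZ_t+V_t'',\\
\Xi_{t+1}&\sim Q_t(\cdot\mid\Xi_{1:t},W_t).
\end{aligned}\tag{1}
$$

The noises are independent $\mathcal N(0,I_d)$ vectors. The vectors $b_t,h_t$ and the $d\times d$ matrices $A_t,B_t,C_t,F_t$ are measurable functions of $\Xi_{1:t}$. Unequal dimensions can be padded. Only $Y_t$ is observed. The vector $W_t$, through which the linear state drives the nonlinear one, is recorded as a component of $\Xi_{t+1}$.

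Taking $F_t=0$ gives hierarchical models, such as jump Markov linear systems. A deterministic $Q_t$ gives mixed linear/nonlinear models with uncorrelated, whitened noises.

### 2.3 Rao-Blackwellised particle filter

Fix $\xi_{1:t}$ and $y_{1:t-1}$. The factors $Q_s$ do not involve $Z$, so the conditional law of $Z_{1:t}$ is the Gaussian posterior of a linear model with observations $y_{1:t-1}$ and $w_{1:t-1}$. Each trajectory $\xi^i_{1:t}$ thus has a Gaussian predictive density $p_i=\mathcal N(m_i,S_i)$ for $Y_t$.

We consider bootstrap proposals and multinomial resampling, as in Section 5.1 of Lindsten et al. (2011). We allow $M\ge N$ index draws per step. The first $N$ are ancestors, and all $M$ can be used for estimation.

**Algorithm 1** (RBPF). Draw $\xi_1^1,\dots,\xi_1^N$ independently from $Q_0$. For $t=1,\dots,T$:

1. *Resampling.* Draw $I_t^1,\dots,I_t^M$ independently, with probabilities proportional to $p_i(y_t)$.
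2. *Propagation.* If $t<T$, do the following independently for each $i\le N$. Copy trajectory $I_t^i$ and draw $Z_t$ from its conditional law given this trajectory and $y_{1:t}$. Draw $W_t$ and $\Xi_{t+1}$ from (1), append $\Xi_{t+1}$ and discard $Z_t$.

The *output* is the collection of all particles and indices.

## 3. PROBLEM FORMULATION

An *operation* is any one of the following:

- a product of a model matrix, or its transpose, with a vector;
- an evaluation of $b_t$ or $h_t$, or a draw from $Q_t$;
- $O(d)$ scalar computations and standard random draws, in exact arithmetic.

An SPF particle takes $O(1)$ operations per step. A conventional Kalman update takes at least order $d$.

Let $\tau^2$ be the asymptotic variance of an RBPF estimator, and $\tau^2+\Delta$ that of its SPF counterpart. If an RBPF particle costs $\mathsf c$ times as much as an SPF particle, equation (28) of Lindsten et al. (2011) gives, at equal effort,

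$$
\frac{\mathrm{Var}_{\mathsf{SPF}}}{\mathrm{Var}_{\mathsf{RBPF}}}\approx\frac1{\mathsf c}\left(1+\frac{\Delta}{\tau^2}\right).\tag{2}
$$

We ask how small $\mathsf c$ can be among all algorithms that reproduce the output of Algorithm 1.

Up to a common constant, the log-weights are

$$
\ell_i=a_i-\operatorname{tr}H_i,\qquad
a_i=-\tfrac12(y_t-m_i)^\top S_i^{-1}(y_t-m_i),\qquad
H_i=\tfrac12\log S_i.\tag{3}
$$

Iterative solvers can handle $a_i$. The trace can be estimated by averaging $g^\top H_ig$ over random probes $g$ (Hutchinson, 1990; Han et al., 2015). With $k$ Gaussian probes the variance is $2\|H_i\|_F^2/k$, typically of order $d/k$. Estimating the weights in this way therefore does not remove the factor $d$.

The answer will depend on how well the RBPF predicts. Let the data have any law with conditional densities $q_t=q_t(\cdot\mid Y_{1:t-1})$. They need not come from (1).

**Definition 1.** The prediction of the RBPF and its *regret* at time $t$ are

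$$
\hat p_t=\frac1N\sum_{i=1}^Np_i,\qquad \rho_t=\mathrm E\,\mathrm{KL}(q_t\,\|\,\hat p_t).\tag{4}
$$

The expectation is over the data and the particles of Algorithm 1.

## 4. THE MAIN RESULT

For a trajectory $\xi_{1:t}$, define a matrix $L$ on $\mathbb R^{td}$ by $(Lz)_s=z_s-A_sz_{s-1}$, with $z_0=0$.

**Assumption 1.** There is a known $\gamma\ge2$ such that, for all $t\le T$ and all trajectories, the matrices $A_t,B_t,C_t,F_t$ have norm at most $\gamma$, and for all $z\in\mathbb R^{td}$,

$$
\begin{aligned}
|z|^2&\le\gamma^2\Big(|Lz|^2+\sum_{s<t}\big(|C_sz_s|^2+|F_sz_s|^2\big)\Big),\\
|z|^2&\le\gamma^2\Big(|L^\top z|^2+\sum_{s\le t}|B_s^\top z_s|^2\Big).
\end{aligned}\tag{5}
$$

These inequalities express uniform detectability and stabilisability. They hold if $\|A_s\|\le1-1/\gamma$, since then $\|L^{-1}\|\le\gamma$. They also hold, with $\gamma$ independent of $d$ and $T$, if uniformly bounded observer gains and feedback gains each make the dynamics uniformly exponentially stable. In that case $L$ differs from a boundedly invertible matrix by a bounded matrix times the observation matrix, or by $B$ times a bounded matrix. No mixing of $\Xi$ and no smoothness in $\xi$ are assumed.

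The accuracy required of the linear solver depends on the size of its input. For a trajectory, put

$$
R=2+\Big(\sum_{s\le t}\big(|b_s|^2+|y_s-h_s|^2\big)+\sum_{s<t}|w_s|^2\Big)^{1/2}.
$$

This can be updated recursively. Let $R_t$ be its largest value among the time-$t$ particles of the algorithm below.

**Theorem 1.** Let Assumption 1 hold. Let $M\ge N\ge1$, $\delta\in(0,1)$ and $u=\lceil4\log(3MTd/\delta)\rceil$. There is an online algorithm with the following properties.

(a) For every $y_{1:T}$, the law of its output is within total variation distance $\delta$ of that of Algorithm 1.

(b) For every data law as in Section 3, its expected number of operations at step $t$ is

$$
\lesssim_\gamma M\Big(u^3\min\{d,\;u(u+\rho_t)\}+\mathrm E\log^3R_t\Big).\tag{6}
$$

(c) For each $\nu\ge0$, it can be given an abort rule under which the expected cost of step $t$ is $\lesssim_\gamma M\big(u^4(u+\nu)+\mathrm E\log^3R_t\big)$ for every data sequence. For every data law, the probability of aborting is at most

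$$
2\delta+\mathrm P\big(\hat p_t(Y_t)<e^{-\nu}q_t(Y_t)\text{ for some }t\le T\big),\tag{7}
$$

where the last probability refers to Algorithm 1.

**Proof.** See Appendix A.

The algorithm does not need to know $q_t$ or $\rho_t$. For $M=N$, fixed $\gamma$ and polylogarithmic regret, its arithmetic cost per particle is $d^2$ for dense matrices and $d$ for matrices with $O(d)$ nonzero entries, up to logarithmic factors.

*Remark 1.* Both (6) and (7) can be read in terms of the RBPF's likelihood estimator. Put $\mathcal L_t=\prod_{s\le t}\hat p_s(Y_s)/q_s(Y_s)$. Then $\sum_t\rho_t=-\mathrm E\log\mathcal L_T$. For data from the model, this is the downward bias of the estimated log-likelihood.

Moreover, the probability in (7) is at most $\mathrm P(\mathcal L_T<e^{-\nu/3})+2e^{-\nu/3}$. Indeed, $\mathcal L_t$ is a nonnegative supermartingale. It exceeds $e^{\nu/3}$ with probability at most $e^{-\nu/3}$. Once below $e^{-2\nu/3}$, it ends at or above $e^{-\nu/3}$ with probability at most $e^{-\nu/3}$. A polylogarithmic budget therefore suffices even when the RBPF underestimates the likelihood by a polynomial factor.

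The term $\rho_t$ in (6) cannot be removed.

**Theorem 2.** There is a universal $c>0$ with the following property. Let $M=N\ge1/c$ and $c^{-1}\log N\le n\le d$. There are a data density and a family of models with $T=1$, each satisfying Assumption 1 with $\gamma=9$ and $\rho_1\le c^{-1}n\log n$, for which the following holds.

Suppose that an algorithm accesses the matrices only through matrix-vector products. Suppose also that, on every model in the family, it generates the resampled particles $(\xi_1^{I_1^i})_{i\le N}$ within total variation distance $c$. Then, on some model in the family, its expected number of products is at least $cNn$.

**Proof.** See Appendix A.

The worst-case cost per particle thus grows linearly with the regret, up to logarithmic factors, until it reaches order $d$.

## 5. RESAMPLING WITHOUT THE WEIGHTS

The construction has three parts. The first supplies everything except the traces in (3). It uses established ideas: polynomial approximation of banded inverses (Demko et al., 1984), conditioning of optimal control systems (Shin and Zavala, 2021) and Gaussian sampling by perturbation (Papandreou and Yuille, 2010).

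**Lemma 1.** Let Assumption 1 hold, and put $\kappa=7\gamma^6$. Fix a trajectory, the data and $\eta\in(0,1/2]$, and let $S,H,a$ be as in (3). Then $I\preceq S\preceq\kappa I$, and:

1. There is a deterministic symmetric $\tilde H$ with $\|\tilde H-H\|\le\eta$ that can be applied to a vector in $O_\gamma(\log^3(1/\eta))$ operations.
2. The number $a$ can be computed within $\eta$ in $O_\gamma(\log^3(R/\eta))$ operations.
3. In $O_\gamma(\log^2(Rtd/\eta))$ operations one can draw $\tilde Z$ such that, under a suitable coupling, $\mathrm E|\tilde Z-Z_t|\le\eta$. Here $Z_t$ has its conditional law given $\xi_{1:t},y_{1:t}$.

**Proof.** See Appendix A.

The second part is the central one. If two traces are estimated with the same probes, the noise in their difference is governed by

$$D_{ij}=\|H_i-H_j\|_F.$$

The next lemma says that log-weights fall off quadratically in this same distance.

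**Lemma 2.** Let $p_i=\mathcal N(m_i,S_i)$, $i\le N$, be arbitrary Gaussian densities with $I\preceq S_i\preceq\kappa I$, and let $\hat p$ be their average. Put $\Lambda=2+\log\kappa$. For an observation $y$, let $*$ be the first index maximising $\ell_i$, and define

$$
r(y)=\max_j\big\{\ell_j-\ell_*+D_{*j}^2/\Lambda\big\}\ge0.\tag{8}
$$

Then

$$
\int\hat p(y)\,e^{r(y)/2}\,dy\le N^2.\tag{9}
$$

Consequently, if $Y$ has density $q$, then $\mathrm E\,r(Y)\le4\log N+2\,\mathrm{KL}(q\,\|\,\hat p)$.

**Proof.** See Appendix A.

The dimension does not appear in (9). A particle at distance $D$ from the best one loses at least $D^2/\Lambda-r$ in log-weight, while the noise in estimating this loss is only of order $D/\sqrt k$. Distant particles can therefore be discarded, and nearby ones compared accurately.

The third part turns this into an algorithm. It combines a confidence-bound stage, in the spirit of Even-Dar et al. (2006), with a Bernoulli race that uses the Poisson construction of Beskos et al. (2006). A *batch* means $k$ fresh independent $\mathcal N(0,I_d)$ vectors $g_1,\dots,g_k$.

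**Algorithm 2** (Resampling from matrix-vector products).

*Input:* numbers $a_i$ and symmetric matrices $H_i$ for $i\le N$, and integers $M\ge N$ and $u\ge1$. Set $k=64u$.

1. If $k\ge d$, compute each trace using $d$ products. Draw the $M$ indices exactly and stop.
2. From one batch, shared by all $i$, compute $\hat\ell_i=a_i-k^{-1}\sum_lg_l^\top H_ig_l$. Let $o$ maximise $\hat\ell_i$.
3. From a second batch, compute
$$
\hat D_j^2=\frac1k\sum_l|(H_j-H_o)g_l|^2,\qquad e_j=6\hat D_j\sqrt{u/k}.
$$
Put $J=\{j:\hat\ell_j+e_j\ge\hat\ell_o-u\}$. If $e_j>1$ for some $j\in J$, double $k$ and return to step 1.
4. Repeat the following trial until $M$ indices have been accepted. Propose $j\in J$ with probability proportional to $e^{\hat\ell_j}$, and run a Poisson(4) number of independent tests. Each test uses a new batch to compute $\hat\ell_j',\hat\ell_o'$ as in step 2, and sets
$$
X=2+(\hat\ell_j-\hat\ell_o)-(\hat\ell_j'-\hat\ell_o').
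$$
The test fails with probability $\bar X/4$, where $\bar X$ is $X$ clipped to $[0,4]$. Accept $j$ if no test fails.

Probes can be processed one at a time, so no covariance matrix or batch has to be stored.

**Proposition 1.** Suppose that $e^u\ge4N^2d^2$, and put $\ell_i=a_i-\operatorname{tr}H_i$.

(a) For every input, the output of Algorithm 2 is within total variation distance $6M^2de^{-u/2}$ of $M$ independent draws with probabilities proportional to $e^{\ell_i}$.

(b) Suppose that, for some index $*$, some $r\ge0$ and some $\Lambda\ge1$,

$$
\ell_j\le\ell_*+r-D_{*j}^2/\Lambda\quad\text{for all }j.\tag{10}
$$

Then $k$ never exceeds $2^{11}\Lambda u(u+r)$, except with probability at most $4N^2de^{-u}$. The expected number of products with the matrices $H_i$ is $\lesssim M\min\{d,\Lambda u(u+r)\}$.

**Proof.** See Appendix A.

The algorithm of Theorem 1 is Algorithm 1 with resampling performed by Algorithm 2 and all linear algebra performed as in Lemma 1.

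### 5.1 Example: Particle Gibbs

A sweep of Rao-Blackwellised particle Gibbs (Andrieu et al., 2010) runs Algorithm 1 with the first particle fixed to a reference trajectory. It returns the trajectory with index $I_T^1$. In this setting no condition on the regret is needed.

**Corollary 1.** Let Assumption 1 hold and $M=N\ge2$. A sweep can be simulated within total variation distance $\delta$, for every reference trajectory and data sequence. If the data come from (1) and the reference is drawn from its posterior, the expected cost of step $t$ is $\lesssim_\gamma N(u^5+\mathrm E\log^3R_t)$.

**Proof.** See Appendix A.

## 6. DISCUSSION

To relate Theorem 1 to (2), fix the data. Let $f(\xi_{1:t},z_t)$ satisfy $|f|\le1$ and be 1-Lipschitz in $z_t$. Let $\phi_t$ be the posterior and $\hat\phi_t$ the weighted Gaussian mixture of the RBPF, so that $\hat\phi_t(f)$ is the estimator studied by Lindsten et al. (2011).

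For each of our $M$ indices, draw a new $\tilde Z$ by Lemma 1 with $\eta=\delta$. Let $\tilde f$ be the average of the resulting values of $f$. Then

$$
\mathrm E\big(\tilde f-\phi_t(f)\big)^2\le
\mathrm E\big(\hat\phi_t(f)-\phi_t(f)\big)^2+\frac{\mathrm E\,\mathrm{Var}_{\hat\phi_t}(f)}M+8\delta.\tag{11}
$$

For exact draws, this is a conditional variance identity without the last term. Replacing the particle system and replacing the Gaussian draws each change the left side by at most $4\delta$.

Take $M=\lceil N/\varepsilon\rceil$ and $\delta=N^{-2}$. In the large-$N$ approximation behind (2), the right side of (11) is $(\tau^2+\varepsilon\mathrm{Var}_{\phi_t}(f))/N$. The whole variance reduction $\Delta$ is thus retained, apart from $\varepsilon\mathrm{Var}_{\phi_t}(f)$. For fixed $\gamma$ and polylogarithmic regret, the cost ratio $\mathsf c$ is $\varepsilon^{-1}$ times a polylogarithm.

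The result has limitations.

- It is a complexity theorem. The constants, the powers of $u$ and the dependence on $\gamma$ are large and have not been optimised. We claim no speed-up at moderate dimensions.
- Products with transposed matrices are required.
- Static linear states may force $\gamma$ to grow with $T$.
- The algorithm returns samples, but neither the weights nor the likelihood estimate. Remark 2 in Appendix A shows that the weights can cost order $Nd$ products even for data from the model.

## 7. CONCLUSIONS

For bounded, uniformly detectable and stabilisable conditionally linear Gaussian models, the bootstrap RBPF can be reproduced without Riccati recursions. Up to logarithmic factors, its cost per particle is at most one plus its predictive regret, capped at $d$. This dependence on the regret is unavoidable in the worst case. When the regret is small, the cost side of the trade-off between the RBPF and the SPF is therefore only polylogarithmic.

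## Appendix A. PROOFS

**Proof of Lemma 1.** Let $B$ be block diagonal with blocks $B_s$. Let $G$ be block diagonal, with $C_s$ stacked on $F_s$ for $s<t$. Its last block is $0$ for prediction and $C_t$ for filtering. Let $\bar y$ collect the corresponding observations $y_s-h_s$ and $w_s$. Define the symmetric matrix

$$
K=\begin{pmatrix}BB^\top&L\\L^\top&-G^\top G\end{pmatrix},\qquad\|K\|\le2\gamma^2+1+\gamma\le3\gamma^2.
$$

*Conditioning.* Suppose that $Kx=v$, where $x=(\lambda,z)$ and $v=(v_1,-v_2)$. The two block equations give

$$
\mathcal E:=|B^\top\lambda|^2+|Gz|^2=\lambda^\top v_1+z^\top v_2\le|x||v|,
$$

and $|Lz|^2+|L^\top\lambda|^2\le2|v|^2+4\gamma^2\mathcal E$. By (5),

$$|x|^2\le2\gamma^2|v|^2+5\gamma^4|x||v|.$$

Hence $K$ is invertible and $\|K^{-1}\|\le6\gamma^4$.

*Posterior moments.* Let $\Pi=L^{-1}BB^\top L^{-\top}$ be the prior covariance of the linear model. Eliminating $\lambda$ yields

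$$
(I+\Pi G^\top G)z=L^{-1}v_1+\Pi v_2.\tag{A.1}
$$

Thus $(v_1,v_2)=(0,g)$ gives $z=Pg$, where $P=(I+\Pi G^\top G)^{-1}\Pi$ is the posterior covariance. The choice $(b,G^\top\bar y)$ gives the posterior mean. The choice $(b+BV,\,G^\top(\bar y+V'))$, with independent standard normal $V,V'$, gives a posterior sample, because the right side of (A.1) then has covariance $\Pi(I+G^\top G\Pi)$.

In particular, $\|P\|\le6\gamma^4$. In the prediction case $S=I+C_tP_{tt}C_t^\top$, so $I\preceq S\preceq\kappa I$.

*Local approximation.* Put

$$
K_n=\frac K{9\gamma^4}\sum_{j<n}\Big(I-\frac{K^2}{9\gamma^4}\Big)^j.
$$

Then $\|K_n-K^{-1}\|\le6\gamma^4\big(1-(18\gamma^6)^{-2}\big)^n$, so accuracy $\epsilon$ requires $n=O_\gamma(\log(1/\epsilon))$. When ordered by time, $K$ is block tridiagonal. The time-$t$ block of $K_nv$ therefore depends only on the last $2n$ time blocks, and it takes $O(n^2)$ operations to compute.

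The right-hand side used for sampling has expected norm $\lesssim_\gamma R+\sqrt{td}$, and only its last blocks need to be generated. This proves item 3. We also obtain a symmetric $\tilde S$ with $\|\tilde S-S\|\le\epsilon\le1/2$ that can be applied in $O_\gamma(\log^2(1/\epsilon))$ operations.

*Matrix functions.* With $U=I-S/\kappa$,

$$
S^{-1}=\kappa^{-1}\sum_{j\ge0}U^j,\qquad\log S=(\log\kappa)I-\sum_{j\ge1}U^j/j.
$$

Both $U$ and $\tilde U=I-\tilde S/\kappa$ have norm at most $1-1/(2\kappa)$. Hence

$$\|U^j-\tilde U^j\|\le j\big(1-1/(2\kappa)\big)^{j-1}\epsilon/\kappa.$$

Replacing $U$ by $\tilde U$ changes either expression by at most $4\epsilon$. Truncating after $O_\gamma(\log(1/\epsilon))$ terms adds at most $\epsilon$. This proves item 1.

Finally, $|y_t-m|\lesssim_\gamma R$, and the computed mean has error $\lesssim_\gamma\epsilon R$. The computed value of $a$ thus has error $\lesssim_\gamma\epsilon R^2$, which proves item 2. ■

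**Proof of Lemma 2.** Let $e^{2x_1},\dots,e^{2x_d}$ be the eigenvalues of $S_i^{-1/2}S_jS_i^{-1/2}$, so that $2|x_l|\le\log\kappa$. Gaussian integration gives

$$
\int\sqrt{p_ip_j}\le\frac{(\det S_i\det S_j)^{1/4}}{\det\big((S_i+S_j)/2\big)^{1/2}}=\prod_l(\cosh x_l)^{-1/2},
$$

with equality when the means agree. Since $\tanh x\ge x/(1+x)$ for $x\ge0$, we have $\log\cosh x_l\ge x_l^2/(2+2|x_l|)\ge x_l^2/\Lambda$.

The exponential metric increasing property (Bhatia, 2007, Theorem 6.1.4) states that, for positive definite matrices,

$$
\|\log S_i-\log S_j\|_F\le\|\log(S_i^{-1/2}S_jS_i^{-1/2})\|_F.
$$

Thus $D_{ij}^2\le\sum_lx_l^2$, and

$$
\int\sqrt{p_ip_j}\le e^{-D_{ij}^2/(2\Lambda)}.\tag{A.2}
$$

We now argue as in the classical Bhattacharyya union bound. Since $\hat p\le p_*$, pointwise

$$
\hat p\,e^{r/2}\le p_*\sum_j\sqrt{p_j/p_*}\;e^{D_{*j}^2/(2\Lambda)}\le\sum_{i,j}\sqrt{p_ip_j}\;e^{D_{ij}^2/(2\Lambda)}.
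$$

Integrating and using (A.2) proves (9). The last claim follows from the variational inequality $\int q\,r/2\le\mathrm{KL}(q\|\hat p)+\log\int\hat p\,e^{r/2}$. ■

**Proof of Proposition 1.** Write $\alpha=\sqrt{u/k}\le1/8$.

*Concentration.* Let $H\neq0$ be symmetric and $g$ standard normal. Diagonalise $H$ and use $-x-\frac12\log(1-2x)\le x^2/(1-2|x|)$ for $|x|<1/2$. This gives

$$
\log\mathrm E\exp\Big(\pm\alpha\,\frac{g^\top Hg-\operatorname{tr}H}{\|H\|_F}\Big)\le2\alpha^2.
$$

By Chernoff's bound, for one batch,

$$
\mathrm P\Big(\Big|\frac1k\sum_lg_l^\top Hg_l-\operatorname{tr}H\Big|>4\alpha\|H\|_F\Big)\le2e^{-u}.\tag{A.3}
$$

Imagine that the batches of steps 2 and 3 are drawn in advance for every possible value $k<d$. There are at most $d$ such values. For all pairs $i,j$, apply (A.3) to $H_i-H_j$ on the first batch and to $(H_i-H_j)^2$ on the second. Note that $\|(H_i-H_j)^2\|_F\le D_{ij}^2$.

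We obtain an event $\mathcal A$, with $\mathrm P(\mathcal A^c)\le4N^2de^{-u}$, on which $|\hat D_j^2-D_{oj}^2|\le D_{oj}^2/2$ in every round. On the same event,

$$
|(\hat\ell_i-\hat\ell_j)-(\ell_i-\ell_j)|\le4\alpha D_{ij},\qquad4\alpha D_{oj}\le e_j\le8\alpha D_{oj}.\tag{A.4}
$$

*Correctness.* Step 1 is exact. Condition on batches in $\mathcal A$ for which step 4 is reached. If $j\notin J$, then (A.4) gives $\ell_j-\ell_o<-u$. The discarded indices therefore have total normalised weight at most $Ne^{-u}$.

If $j\in J$, then $4\alpha D_{oj}\le1$. Hence

$$
\mu_j:=\mathrm EX=2+(\hat\ell_j-\hat\ell_o)-(\ell_j-\ell_o)\in[1,3].
$$

Also $\mathrm{Var}\,X=2D_{oj}^2/k\le1/8$, and $\mathrm P(|X-\mu_j|>1)\le2e^{-u}$ by (A.3). The Cauchy-Schwarz inequality gives

$$
|\mathrm E\bar X-\mu_j|\le\mathrm E\big[|X-\mu_j|;\,|X-\mu_j|>1\big]\le\tfrac12e^{-u/2}.
$$

By the Poisson generating function, a proposed $j$ is accepted with probability $e^{-\mathrm E\bar X}$. The accepted indices are thus independent, with probabilities proportional to $e^{\ell_j+\epsilon_j}$ on $J$, where $|\epsilon_j|\le\frac12e^{-u/2}$.

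Changing log-weights by at most $\epsilon$ changes the normalised law by at most $1-e^{-2\epsilon}\le2\epsilon$ in total variation. The total error is therefore at most

$$4N^2de^{-u}+M\big(Ne^{-u}+e^{-u/2}\big)\le6M^2de^{-u/2}.$$

*Termination.* On $\mathcal A$, consider a round with $2^{10}\Lambda u(u+r)\le k<d$. Let $x=\max_{j\in J}D_{*j}$. Since $o\in J$, we have $e_j\le16\alpha x$ for all $j\in J$. For an index $j$ attaining $x$, the definition of $J$, together with (A.4) and (10), gives

$$
-u\le\hat\ell_j-\hat\ell_*+e_j\le r-x^2/\Lambda+20\alpha x.
$$

Now $20\alpha x\le x^2/(2\Lambda)+200\alpha^2\Lambda$, and $\alpha^2\Lambda(u+r)\le2^{-10}$. It follows that

$$
(\alpha x)^2\le2\alpha^2\Lambda(u+r)+400(\alpha^2\Lambda)^2\le2^{-9}+400\cdot2^{-20}<2^{-8}.
$$

Thus $e_j\le1$ on $J$, and the doubling stops. This proves the bound on $k$.

*Cost.* Let $k$ denote its final value. Steps 1 to 3 use $\lesssim N\min\{k,d\}$ products in total. On every event, a trial in step 4 succeeds with probability at least $e^{-4}$ and uses $8k$ products on average. Step 4 is only reached with $k<d$. Since $\mathrm P(\mathcal A^c)\le1/d$, the expected cost is as claimed. ■

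**Proof of Theorem 1.** Put $\eta=e^{-u}$. At each step, use Lemma 1 to obtain $\tilde H_i$ with accuracy $\eta/(2d)$ and $\tilde a_i$ with accuracy $\eta/2$. Pass these to Algorithm 2. The corresponding log-weights and distances satisfy

$$
|\tilde\ell_i-\ell_i|\le\eta,\qquad|\tilde D_{ij}-D_{ij}|\le1.\tag{A.5}
$$

Propagate each particle using item 3 of Lemma 1 with accuracy $\eta/\gamma$.

(a) The laws $\mathcal N(F_tz,I)$ and $\mathcal N(F_t\tilde z,I)$ are within total variation distance $\gamma|z-\tilde z|$. Each propagation therefore has error at most $\eta$. Starting from identical particles, one step of our algorithm and one step of Algorithm 1 differ by at most

$$
6M^2de^{-u/2}+2M\eta+N\eta\le9M^2de^{-u/2}\le\frac\delta{Td}.
$$

Successive coupling bounds the total error by $\delta/d$.

(b) Let $r_t$ be the quantity (8) for the current particles and observation. By (A.5), $D_{ij}^2\ge\tilde D_{ij}^2/2-1$. The input of Algorithm 2 thus satisfies (10) with parameters $r_t+3$ and $2\Lambda$.

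A product with $\tilde H_i$ costs $O_\gamma(u^3)$ operations. Computing the $\tilde a_i$ and propagating cost $O_\gamma(N(u^3+\log^3R_t))$. Given the particles and the data, the expected cost of the step is therefore

$$
\lesssim_\gamma M\big(u^3\min\{d,u(u+r_t)\}+\log^3R_t\big).\tag{A.6}
$$

The minimum in (A.6) lies in $[0,d]$. By the bound $\delta/d$ in (a), its expectations under the two algorithms differ by at most one. Under Algorithm 1, $Y_t$ has density $q_t$ given the past data and the current particles. Lemma 2 then gives $\mathrm Er_t\le4\log N+2\rho_t\le u+2\rho_t$. Jensen's inequality yields (6).

(c) Abort as soon as $k>2^{15}\Lambda u(u+\nu)$. The cost bound follows from the cost argument in Proposition 1. By (9), under Algorithm 1,

$$
\mathrm P\big(r_t>3u+2\nu,\ \hat p_t(Y_t)\ge e^{-\nu}q_t(Y_t)\big)\le e^\nu N^2e^{-3u/2-\nu}\le e^{-u}.
$$

If $r_t\le3u+2\nu$, Proposition 1 shows that the threshold is exceeded at step $t$ with probability at most $4N^2de^{-u}$. Apply (a) to the run without the abort rule. The probability of aborting exceeds the probability in (7) by at most $\delta+T(4N^2d+1)e^{-u}\le2\delta$. ■

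**Proof of Corollary 1.** Fixing one particle affects neither the coupling in (a) nor (A.6). At stationarity, the reference and the data have the joint law given by (1). The other time-$t$ particles depend only on the reference up to time $t-1$, on $Y_{1:t-1}$ and on independent randomness. Given all time-$t$ particles and $Y_{1:t-1}$, the observation $Y_t$ therefore has density $p_1$.

Since $\hat p_t\ge p_1/N$, we have $\mathrm{KL}(p_1\|\hat p_t)\le\log N$. Lemma 2 gives $\mathrm Er_t\le6\log N$, and we conclude as in (b). ■

**Proof of Theorem 2.** We use the rotational invariance technique for adaptive matrix-vector queries (Simchowitz et al., 2018; Jiang et al., 2021). Throughout, $c$ is a sufficiently small constant, so $N$ and $n$ are large.

*The models.* Let $\Xi_1$ be uniform on $\{1,\dots,N\}$, with $Z_1=V_1$, $h_1=0$ and $A_1=F_1=0$. In state $i$, let $C_1$ vanish outside a leading $n\times n$ block

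$$
C^{(i)}=(5-\theta_i\zeta/n)I_n+\Gamma_i/\sqrt n,\qquad\zeta=100.
$$

The $\theta_i$ are independent uniform signs. Independently of them, the $\Gamma_i$ are independent matrices from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance 1 and diagonal variance 2.

We have $\mathrm P(\|\Gamma_i\|>3\sqrt n)\le2e^{-n/4}$ (Davidson and Szarek, 2001, Theorem II.11). The family consists of the realisations with $\|\Gamma_i\|\le3\sqrt n$ for all $i$. For these, every $C^{(i)}$ has spectrum in $[1,9]$, and Assumption 1 holds because $L=I$. The excluded realisations have probability at most $2Ne^{-n/4}\le c$. We work with the unconditioned Gaussian law below.

Let the first $n$ coordinates of $Y_1$ be uniform on the unit ball, and let the others be independent standard normals. The ball has volume at least $n^{-n/2}$. For models in the family, the leading Gaussian factor of every $p_i$ is at least $(164\pi)^{-n/2}e^{-1/2}$ on the ball. Hence $\rho_1\lesssim n\log n$.

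*Resampling favours positive signs.* Put $\Phi_i=\frac12\log\det(I+(C^{(i)})^2)$ and $\Phi_\pm=\mathrm E[\Phi_i\mid\theta_i=\pm1]$. The derivative of $\frac12\log(1+x^2)$ has modulus at most $1/2$, and it is at least $9/82$ on $[1,9]$. Using the same $\Gamma_i$ for both signs gives

$$
\Phi_--\Phi_+\ge\tfrac9{41}\zeta(1-2e^{-n/4})-2\zeta e^{-n/4}\ge\zeta/5.
$$

The derivative bound also shows that $\Phi_i$ is a $2^{-1/2}$-Lipschitz function of the standard normals defining $\Gamma_i$. Given $\theta_i$, it therefore has variance at most $1/2$, and $\mathrm Ee^{-(\Phi_i-\mathrm E\Phi_i)}\le e^{1/4}$. These are the Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013, Theorems 3.20 and 5.5).

Up to a common factor, a particle $l$ in state $i$ has weight

$$
\omega_l=\exp(\Phi_+-\Phi_i-\chi_l),\qquad0\le\chi_l\le\tfrac12.\tag{A.7}
$$

Let $\Omega$ be the total weight, and $\Omega_-$ the weight of the particles with negative sign. Then $\mathrm E\Omega\le2N$ and $\mathrm E\Omega_-\le2Ne^{-\zeta/5}$.

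Call state $i$ *good* if it occurs among the particles, $\theta_i=1$ and $\Phi_i\le\Phi_++1$. This has probability at least $(1-e^{-1})/4>1/7$. For distinct states these events are nonpositively correlated. By Chebyshev's inequality, there are at least $N/8$ good states with probability $1-O(1/N)$. Each good state carries weight at least $e^{-3/2}$.

With probability at least $1/2$, there are at least $N/8$ good states and also $\Omega\le8N$. Each good state is then selected at least once with probability at least $1-\exp(-e^{-3/2}/8)>1/40$. The expected number of distinct positive states selected is thus at least $N/640$. The expected number of negative selections is

$$N\,\mathrm E(\Omega_-/\Omega)\le O(1)+16e^{3/2}Ne^{-\zeta/5}.$$

Let $\Sigma$ be the sum of $\theta_i$ over the distinct states in the output. For the exact RBPF we have shown that

$$
\mathrm E\Sigma\ge N/1000.\tag{A.8}
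$$

*Few products reveal little about the signs.* Suppose that the algorithm's expected number of products is at most $\mathsf Q$ on every model in the family. Stop it before it exceeds $\mathsf Q/c$ products, and assign an arbitrary output if it has not finished. We have $|\Sigma|\le N$. The simulation error, the stopping and the excluded realisations each contribute at most $c$ in total variation. For the stopped algorithm, therefore,

$$\mathrm E\Sigma\ge N/1000-6cN\ge N/2000.$$

Let $\mathcal T$ be its transcript, including the data and its internal randomness. We may assume that each query $v$ to $C^{(i)}$ is a unit vector orthogonal to earlier queries to the same matrix. By rotational invariance and induction, given the signs and the past transcript, the compression of $\Gamma_i$ to the unqueried subspace is again GOE.

The components of $\sqrt n\,C^{(i)}v$ along earlier queries are already known, by symmetry. Its component along $v$ is $\mathcal N(5\sqrt n-\theta_i\zeta/\sqrt n,\,2)$. The remaining components are independent standard normals.

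Compare this with the experiment in which all signs are replaced by zero. Each query adds at most $\zeta^2/(4n)$ to the relative entropy. Since the signs are independent, their mutual information with the transcript satisfies

$$
\sum_i\mathrm I(\theta_i;\mathcal T)\le\mathrm I(\theta;\mathcal T)\le\frac{\mathsf Q\zeta^2}{4cn}.
$$

Pinsker's inequality gives $\mathrm E\big[\mathrm E(\theta_i\mid\mathcal T)^2\big]\le2\,\mathrm I(\theta_i;\mathcal T)$. The output is a function of $\mathcal T$, so

$$
\frac N{2000}\le\mathrm E\Sigma\le\sum_i\mathrm E\big|\mathrm E(\theta_i\mid\mathcal T)\big|\le\sqrt{\frac{N\mathsf Q\zeta^2}{2cn}}.
$$

Hence $\mathsf Q\gtrsim Nn$. Decreasing the constant in the statement completes the proof. ■

*Remark 2.* The derivation of (A.8) uses nothing about $\chi_l$ except its range. Take $n=d$. Suppose that an algorithm, given the particles and an observation from the model, returns all normalised weights within a factor $e^{1/8}$, with probability at least $1-c$. Such an observation can be simulated with one product. By Lemma 1, the quadratic forms can be removed to accuracy $1/8$ with $O(N\log^3d)$ expected products. What remains has the form (A.7), up to a common factor, and can be used for resampling. The proof above then shows that computing the weights takes $\gtrsim Nd$ products for large $d$.
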